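\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Di}{\lozenge}
\newcommand{\Dc}{\lozenge_{\le 1}}
\newcommand{\Bc}{\Box_{\le 1}}
\newcommand{\vf}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\varnothing}
\newcommand{\ups}{{\uparrow}}
\newcommand{\ds}{{\downarrow}}
\newcommand{\HA}{\mathbf{F}_{\omega^\omega}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Lc}{\mathcal{L}_{\le 1}}
\newcommand{\LC}{\mathrm{S4UC}_{\le 1}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\spell}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{On Modal Logics of Closed Balls in Compact Metric Spaces}
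\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metric space, the closed-ball modality says that a formula holds at some point at distance at most $1$. Harding and Shapirovsky proved that, in the language with closure, the universal modality, and one \emph{open}-ball modality, connected metric spaces and compact connected metric spaces have the same logic, which is finitely axiomatizable and has the finite model property. We determine what remains when the ball is closed. For connected spaces, both properties survive. For compact spaces, and for compact connected spaces, the finite model property fails and validity is hard for the hyper-Ackermannian class $\HA$; in particular, it is not primitive recursive. This bound is exact: the logics of these two classes are decidable and belong to $\HA$, even with open and closed balls of all positive rational radii.
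\end{abstract}

\section{Introduction}

A metric space $(X,d)$ and a number $r>0$ give two operations on subsets of $X$:
\[
\Di_{<r}P=\{x\mid d(x,y)<r\text{ for some }y\in P\},\qquad
\Di_{\le r}P=\{x\mid d(x,y)\le r\text{ for some }y\in P\}.
\]
Modal logics of such operations were studied in \cite{KSSWZ}. Wolter and Zakharyaschev \cite{WZ} combined both of them, for rational $r$, with the topological closure $\Di$. They showed that the resulting logic of all metric spaces is \textsc{ExpTime}-complete, that the logic of the real line is decidable, and that the logic of the plane is undecidable.

With the universal modality $\exists$, one can express connectedness. The logic of connected spaces in the language of $\Di$ and $\exists$ is Shehtman's $\mathrm{S4UC}$ \cite{Sh}. Recently, Harding and Shapirovsky \cite{HS} added one open-ball modality $\Di_{<1}$. They gave a finite axiomatization of the logic of connected metric spaces, and proved that it is also the logic of \emph{compact} connected metric spaces. Their filtration produces countermodels of exponential size. So in this language compactness has no effect on the logic.

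We ask whether this theorem extends to the closed ball. One difference is well known: the formula
\begin{equation}\label{eq:com}
\Di\Dc p\to\Dc\Di p
\end{equation}
is valid in compact metric spaces, though not in all metric spaces. One might hope to add \eqref{eq:com} as an axiom and repeat the filtration. We show that no such argument can work. Our results are the following.
\begin{itemize}
\item In the language of $\Di$, $\exists$, and $\Dc$, the logic of connected metric spaces is still finitely axiomatizable and has countermodels of exponential size (Theorem \ref{thm:conn}).
\item In the same language, the logic of compact metric spaces and the logic of compact connected metric spaces are $\HA$-hard, and so are not decidable in primitive recursive, or even multiply recursive, time. They also lack the finite model property. Both statements hold for every class of compact metric spaces containing all metric spaces homeomorphic to $[0,1]$ (Theorems \ref{thm:lower} and \ref{thm:fmp}).
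\item The logic of compact metric spaces and the logic of compact connected metric spaces are decidable, and $\HA$-complete, even with all the modalities $\Di_{<r}$ and $\Di_{\le r}$ for rational $r>0$ (Theorem \ref{thm:main}).
\end{itemize}
We know of no earlier decidability result or non-elementary lower bound for these two classes in a language with closure and closed balls.

The lower bound is a reduction from lossy channel systems. The idea of storing a channel along a chain of a transitive relation comes from work on expanding products and dynamic topological logics \cite{GKWZ,KKWZ}. There, the chain is transported by the product structure or by a continuous map. Here we have only a symmetric, non-transitive relation, and compactness does the transporting. The algorithm is a fixed point computation in the style of \cite{AJ}. The main work in the upper bound is to find a combinatorial description of compact models to which such a computation applies. This description has to account for the Baire category theorem, which yields further valid formulas.

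Section \ref{sec:prelim} fixes notation and recalls the tools. Connected spaces are treated in Section \ref{sec:conn}. The lower bound for compact spaces is proved in Section \ref{sec:lower}, and the upper bound in Section \ref{sec:upper}.

\section{Logics and models}\label{sec:prelim}

\subsection{Language and semantics}

Let $\Lang$ be the propositional modal language with the modalities $\Di$, $\exists$, and $\Di_{<r}$, $\Di_{\le r}$ for all rational $r>0$. Let $\Lc$ be its fragment with $\Di$, $\exists$, and $\Dc$ only. The dual modalities are written $\Box$, $\forall$, $\Bc$. A \emph{model} on a non-empty metric space assigns arbitrary subsets to the variables. Here $\Di$ is closure, and $\exists$ means ``somewhere''. When a model is fixed, we identify a formula with the set of points where it is true. The \emph{logic} of a class of spaces consists of the formulas true everywhere in all models on these spaces.

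A preorder $(W,\preceq)$ carries the topology of upsets. We put $\ups a=\{b\mid a\preceq b\}$ and $\ds a=\{b\mid b\preceq a\}$.

In a compact metric space $X$,
\begin{equation}\label{eq:closed}
\text{if $K$ is closed, then $\Di_{\le r}K$ is closed,}
\end{equation}
since $\Di_{\le r}K$ is a projection of the compact set $\{(x,y)\in X\times K\mid d(x,y)\le r\}$. This gives the validity of \eqref{eq:com}.

\subsection{Jumps}\label{sub:jumps}

We alter metrics by the method of \cite[Section 5.4]{HS}. Let $(X,e)$ be a metric space. Suppose we are given a family of pairs of points, called \emph{jumps}, each with a length at least $\frac12$, such that the reverse of a jump is a jump of the same length. A \emph{route} from $x$ to $y$ is a finite, possibly empty, sequence of jumps $(x_1,y_1),\dots,(x_n,y_n)$. Its \emph{gap} is $\sum_{i=0}^n e(y_i,x_{i+1})$, where $y_0=x$ and $x_{n+1}=y$. Its \emph{length} is the gap plus the lengths of its jumps. Let $d(x,y)$ be the infimum of the lengths of routes from $x$ to $y$. Then $d$ is a metric with the same topology as $e$, because $\min(d,\frac12)=\min(e,\frac12)$.

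\begin{lemma}\label{lem:jumps}
Suppose all jumps have length $1$ and form a closed set $J\subseteq X\times X$. Then $d(x,y)\le1$ iff $e(x,y)\le 1$ or $(x,y)\in J$.
\end{lemma}
\begin{proof}
`If' is clear. Let $d(x,y)\le1<e(x,y)$. A route of length less than $2$ has at most one jump. So there are one-jump routes from $x$ to $y$ with arbitrarily small gap, and $(x,y)$ is in the closure of $J$.
\end{proof}

\subsection{Channel systems and complexity}

A \emph{subword} of a word is obtained by deleting letters at arbitrary positions.

A \emph{lossy channel system} $\Sys$ has a finite set $Q$ of states, an initial state $q_0$, a set $Q_f\subseteq Q$ of targets, a finite set $M$ of messages, and transitions of the forms $(q,!m,q')$ and $(q,?m,q')$, where $q,q'\in Q$ and $m\in M$. A configuration is a pair $(q,u)\in Q\times M^*$. A \emph{write} $(q,!m,q')$ leads from $(q,u)$ to $(q',um)$. A \emph{read} $(q,?m,q')$ leads from $(q,mu)$ to $(q',u)$. A \emph{loss} replaces $u$ by a subword. \emph{Reachable} means reachable from $q_0$ with the empty word. We assume that $q\ne q'$ in every transition; this is achieved by recording in the state the parity of the number of transitions made.

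Let $F_\alpha$ be the functions of the fast-growing hierarchy. The class $\HA$ consists of the problems decidable in time $F_{\omega^\omega}(p(n))$ for some multiply recursive $p$. It is closed under complement, and its hard problems are not multiply recursive \cite{Schmitz}.

\begin{fact}[\cite{CS}; for one channel, see {\cite[Section 6]{Schmitz}}]\label{fact:lcs}
It is $\HA$-hard to decide whether a lossy channel system can reach a configuration with a target state.
\end{fact}

Let $F_{h,\alpha}$ be the fast-growing hierarchy with $F_{h,0}=h$. If $h$ is strictly increasing and primitive recursive, using $F_{h,\omega^\omega}$ in place of $F_{\omega^\omega}$ does not change $\HA$ \cite[Corollary 4.3]{Schmitz}. A sequence of words is \emph{bad} if none of its members is a subword of a later one. By Higman's lemma, bad sequences over a finite alphabet are finite. We need a quantitative form of this.

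\begin{fact}[{\cite[(34)--(37) and Lemma 5.1]{SS}}]\label{fact:length}
Let $g:\mathbb N\to\mathbb N$ be strictly increasing with $g(x)>x$, and let $h(x)=x\,g(x)$. If $n>0$ and $w_0,\dots,w_{\ell-1}$ is a bad sequence over $p\ge2$ letters with $|w_i|<g^i(n)$ for all $i$, then $g^\ell(n)\le F_{h,\omega^{p-1}}((p-1)n)$.
\end{fact}

\section{The logic of connected spaces}\label{sec:conn}

We first check that the closed ball causes no difficulty without compactness. Let $\LC$ be the least normal $\Lc$-logic containing the $\mathrm{S4}$-axioms for $\Di$, the $\mathrm{S5}$-axioms for $\exists$, and
\begin{gather*}
\Di p\to\exists p,\qquad \Dc p\to\exists p,\qquad \exists p\wedge\exists\neg p\to\exists(\Di p\wedge\Di\neg p),\\
p\to\Bc\Dc p,\qquad \Di p\to\Box\Dc p.
\end{gather*}

\begin{theorem}\label{thm:conn}
The $\Lc$-logic of connected metric spaces is $\LC$. Every $\LC$-consistent formula $\vf$ is satisfiable in an $\LC$-frame of size $2^{O(|\vf|)}$.
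\end{theorem}
\begin{proof}
For soundness, only the last axiom needs comment: if $x\in\Di P$, then the open ball of radius $\frac12$ around $x$ is included in $\Dc P$.

Let $\vf$ be consistent. Take the submodel of the canonical model generated by a point containing $\vf$. Let $\Gamma$ be the least subformula-closed set that contains $\vf$, and contains $\Di\psi$ and $\Box\Dc\psi$ whenever it contains $\Dc\psi$. Let $W$ be the quotient of the model by $\Gamma$, and let $\preceq$ be the transitive closure of the minimal filtered relation for $\Di$. Put $aSb$ if, for each $\Dc\psi\in\Gamma$, the truth of $\psi$ at either of $a,b$ implies the truth of $\Dc\psi$ at the other. These are the standard transitive and symmetric filtrations, so they preserve the truth of formulas in $\Gamma$. Since the logic contains the connectedness axiom, $(W,\preceq)$ is connected \cite[Lemma 3.10]{HS}. For $\Dc\psi\in\Gamma$, the formula $\Di\psi\to\Box\Dc\psi$ is true in the filtered model. Hence $bSc$ whenever $b,c\in\ups a$. So $(W,\preceq,S,W\times W)$ is an $\LC$-frame of the required size.

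Every finite connected preorder is the image of an infinite compact connected metric space under a continuous open map (\cite[Lemma 13]{Sh} and \cite[Section 5.5]{HS}). Let $g:(Y,e)\to W$ be such a map. The open cover of $Y$ by the sets $g^{-1}[\ups a]$ has a Lebesgue number. So, after scaling, $e(x,y)\le1$ implies $g(x)Sg(y)$. Choose $y_b\in g^{-1}(b)$ for each $b\in W$, and a point $o$ distinct from all $y_b$.

Glue continuum many copies of $Y$ at $o$, and let the distance between points $x,y$ of different copies be $e(x,o)+e(o,y)$. The resulting space $X$ is connected and has the cardinality of the continuum. Its projection to $Y$ is open and does not increase distances. Let $f:X\to W$ be this projection followed by $g$.

Assign a separate copy of $Y$ to each pair $(x,b)$ with $f(x)Sb$. Add a jump of length $1$ from $x$ to the point $y_b$ of that copy. The second coordinates of these jumps are at least $2\min_b e(o,y_b)$ apart. So these jumps, with their reverses, form a closed set. By Lemma \ref{lem:jumps}, $f$ is a p-morphism from the relation $d(x,y)\le1$ onto $S$. It is also continuous and open. Hence $\vf$ is satisfiable in $(X,d)$.
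\end{proof}

\section{The lower bound for compact spaces}\label{sec:lower}

Given a lossy channel system $\Sys$, we write a formula $\vf_\Sys$ whose compact models contain all reachable configurations. We then construct a model of it when no target is reachable.

\subsection{The formula}

Let $C=M\cup\{\#\}$. We use the elements of $Q$ and $C$ as variables, together with variables $i_\tau$ and $o_\tau$ (input and output) for each transition $\tau$. For a formula $A$, $c\in C$, and $v\in C^+$, define
\[
\spell{c}A=A\wedge c,\qquad \spell{cv}A=A\wedge c\wedge\Di\spell{v}A.
\]
In a model, $A$ \emph{spells} $v$ if $\spell{v}A$ is non-empty. The \emph{code} of $u=m_1\dots m_k$ is $\hat u=\#m_1\#\dots m_k\#$. Put
\[
A\leadsto B\quad=\quad A\to\Big(\Dc B\wedge\bigwedge_{c\in C}\big(c\to\Bc(B\to c)\big)\Big).
\]
Let $\theta$ be the conjunction of the formulas $\Di q\to q$ for $q\in Q$, and of the following formulas for each transition $\tau$ from $q$ to $q'$:
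\begin{align}
&\Di i_\tau\to i_\tau,\qquad q\leadsto i_\tau,\qquad o_\tau\leadsto q';\label{eq:copy}\\
&i_\tau\to o_\tau\wedge\Di\spell{m\#}o_\tau, &&\text{if $\tau$ writes $m$;}\label{eq:write}\\
&i_\tau\wedge m\to\Box\big(i_\tau\wedge\#\to\Box(i_\tau\to o_\tau)\big), &&\text{if $\tau$ reads $m$.}\label{eq:read}
\end{align}
Finally, let
\[
\vf_\Sys=\exists(q_0\wedge\#)\wedge\forall\theta\wedge\bigwedge_{q\in Q_f}\forall\neg q.
\]

\begin{lemma}\label{lem:spell}
Let $\vf_\Sys$ be true in a model on a compact metric space, or on a Kripke frame that validates \eqref{eq:com} and interprets $\Di$ by a preorder and $\exists$ by the universal relation. If $(q,u)$ is reachable, then $q$ spells $\hat u$. In particular, no target is reachable.
\end{lemma}
\begin{proof}
We make four observations.

\emph{Losing.} If $v'$ is a non-empty subword of $v$, then $\spell{v}A\subseteq\Di\spell{v'}A$. This follows by induction on $v$ from the $\mathrm{S4}$-axioms.

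\emph{Copying.} If $B$ is closed and $A\leadsto B$ holds everywhere, then $\spell{v}A\subseteq\Dc\spell{v}B$. This is clear for one-letter words. Let $x\in\spell{cv}A$. By the induction hypothesis and \eqref{eq:com},
\[
x\in\Di\Dc\spell{v}B\subseteq\Dc\Di\spell{v}B.
\]
Let $y\in\Di\spell{v}B$ witness this. Then $y\in B$, since $B$ is closed, and so $y\in c$ by $A\leadsto B$. Thus $y\in\spell{cv}B$.

\emph{Writing.} If $\tau$ writes $m$, then $\spell{v}i_\tau\subseteq\spell{vm\#}o_\tau$, by \eqref{eq:write} and induction on $v$.

\emph{Reading.} If $\tau$ reads $m$ and $i_\tau$ spells $m\hat u$, then $o_\tau$ spells $\hat u$. Indeed, take a point of $i_\tau\wedge m\wedge\Di\spell{\hat u}i_\tau$. As $\hat u$ begins with $\#$, \eqref{eq:read} gives a point $y\in\spell{\hat u}i_\tau$ with an open neighbourhood $U$ such that $U\cap i_\tau\subseteq o_\tau$. By induction on $v$, $U\cap\spell{v}i_\tau\subseteq\spell{v}o_\tau$. So $y\in\spell{\hat u}o_\tau$.

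Now argue by induction on a run. Initially, $q_0$ spells $\#$. A loss replaces the code by a subword. For a transition $\tau$, copy the code from $q$ to $i_\tau$, write or read, and copy the result from $o_\tau$ to $q'$.
\end{proof}

\subsection{Constructing a compact space for $\vf_\Sys$}

\begin{lemma}\label{lem:model}
Let $Z$ be an uncountable compact metrizable space. If no target of $\Sys$ is reachable, then $\vf_\Sys$ is satisfiable in $(Z,d)$ for some compatible metric $d$.
\end{lemma}
\begin{proof}
Let $V_q$ be the set of words $\#^j\hat u$, where $j\ge0$ and $(q,u)$ is reachable. This set is empty or infinite. Let $\tau$ go from $q$ to $q'$, and let $v\in V_q$. If $\tau$ writes $m$, put $v^\tau=vm\#$. If $\tau$ reads $m$, obtain $v^\tau$ from $v$ by replacing each letter up to and including the first $m$ with $\#$; when $m$ does not occur in $v$, $v^\tau$ is undefined. Whenever it is defined, $v^\tau\in V_{q'}$. The map $v\mapsto v^\tau$ is finite-to-one, since it does not decrease length.

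For $v=c_0\dots c_n$, let $P(v)$ be the compact space of sequences $x=(x_1,x_2,\dots)$ of points of the Cantor set with $x_j=0$ for $j>n$. The \emph{height} of $x$ is the largest $j$ with $x_j\neq0$, or $0$ if there is none. A point of height $j$ has the \emph{letter} $c_j$.

Define pairwise disjoint spaces $Y_q$ and $Y_\tau$, where $\tau$ starts at $q$. If $V_q=\emp$, they are empty. Otherwise they are one-point compactifications of sums indexed by $v\in V_q$. In $Y_q$, the $v$-th summand is $P(v)$. In $Y_\tau$, it is $P(vm\#)$ if $\tau$ writes $m$, and $P(v)$ if $\tau$ reads. The point $x$ of the $v$-th summand is written $(v,x)$. The points at infinity have the letter $\#$.

The sum $Y$ of these finitely many spaces is compact, metrizable, and zero-dimensional. So it embeds in the Cantor set, and hence in $Z$. Regard $Y$ as a subspace of $Z$. Scale a compatible metric on $Z$ so that distinct spaces among the $Y_q$ and $Y_\tau$ are at distance greater than $1$. Add jumps of length $1$ between:
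\begin{enumerate}[(a)]
\item $(v,x)\in Y_q$ and $(v,x)\in Y_\tau$, when $\tau$ starts at $q$;
\item $(v,x)\in Y_\tau$ and $(v^\tau,x)\in Y_{q'}$, when $\tau$ ends at $q'$ and $v^\tau$ is defined;
\item any two points at infinity.
\end{enumerate}
Each summand is joined to finitely many summands, and the jumps between two given summands form a compact set. So a limit of jumps is either a jump of kind (a) or (b), or a pair of points at infinity. Thus Lemma \ref{lem:jumps} applies. In the new metric, points of distinct spaces among the $Y_q,Y_\tau$ are at distance at most $1$ iff they are joined by a jump.

Make $c\in C$ true at the points of $Y$ with the letter $c$, and $q$ true on $Y_q$. If $\tau$ writes $m$, let $o_\tau=Y_\tau$, and let $i_\tau$ be the closure in $Y_\tau$ of the union of the subsets $P(v)\subseteq P(vm\#)$; the closure adds only the point at infinity. If $\tau$ reads $m$, let $i_\tau=Y_\tau$. In this case, let $o_\tau$ consist of the $(v,x)$ such that $m$ occurs in $v$ and the height of $x$ exceeds the position of its first occurrence. This set is open in $Y_\tau$.

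The sets $q$ and $i_\tau$ are closed. Let $\tau$ go from $q$ to $q'$, and recall that $q\ne q'$. Each point of $Y_q$ has exactly one jump to $Y_\tau$, and it leads to a point of $i_\tau$ with the same letter. Each point of $o_\tau$ has exactly one jump to $Y_{q'}$, and it also preserves the letter. This gives \eqref{eq:copy}.

For \eqref{eq:write}, let $v=c_0\dots c_n$. Each point of $P(v)$ is a limit of points of height $n+1$ in $P(vm\#)$, and each of these is a limit of points of height $n+2$. So the closed set $\Di\spell{m\#}o_\tau$ includes $i_\tau$.

For \eqref{eq:read}, let $(v,x)\in Y_\tau$ have the letter $m$, and let $j$ be the first position of $m$ in $v$. The points of this summand of height at least $j$ form a neighbourhood of $(v,x)$ in $Y_\tau$. Those among them with the letter $\#$ have height greater than $j$, and so lie in the relatively open set $o_\tau$.

Finally, $q_0\wedge\#$ is non-empty, and $Y_q=\emp$ for $q\in Q_f$.
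\end{proof}

By Lemmas \ref{lem:spell} and \ref{lem:model}, a target is reachable iff $\neg\vf_\Sys$ belongs to the logic of any given class as in the next statement. Together with Fact \ref{fact:lcs}, this proves:

\begin{theorem}\label{thm:lower}
Let $Z$ be an uncountable compact metrizable space. Let $\mathcal K$ be a class of compact metric spaces containing $(Z,d)$ for every compatible metric $d$. Then the $\Lc$-logic of $\mathcal K$ is $\HA$-hard.
\end{theorem}

\subsection{Baire category and the finite model property}

\begin{theorem}\label{thm:fmp}
Let $\mathcal K$ be a class of compact metric spaces containing all metric spaces homeomorphic to $[0,1]$. Then the $\Lc$-logic of $\mathcal K$ lacks the finite model property.
\end{theorem}
\begin{proof}
Put $A=\Dc\Box p$ and $B=\Dc\Box p'$. In a compact metric space, open sets are $F_\sigma$, so $A$ and $B$ are $F_\sigma$ by \eqref{eq:closed}. It follows that the formula
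\begin{equation}\label{eq:baire}
\forall\big(\Di s\to\Di(s\wedge A)\wedge\Di(s\wedge B)\wedge(A\leftrightarrow\neg B)\big)\to\neg s
\end{equation}
is valid there. Indeed, its premise partitions the compact set $\Di s$ into two dense $F_\sigma$ sets. Both are then meagre in $\Di s$, so $\Di s$ is empty.

Let $\Sys$ have the transitions $(q_0,!m,q_1)$ and $(q_1,!m,q_0)$, and no targets. Put
\[
\chi=\vf_\Sys\wedge\forall\big(q_0\to(A\leftrightarrow m)\wedge(B\leftrightarrow\#)\wedge(m\leftrightarrow\neg\#)\big).
\]
To satisfy $\chi$, carry out the construction of Lemma \ref{lem:model} with $Y\subseteq[\frac13,\frac23]\subseteq Z=[0,1]$. Put $p=(0,\frac14)$ and $p'=(\frac34,1)$, and scale so that these sets too are at distance greater than $1$ from $Y$. The points of a given height form an $F_\sigma$ set in each summand. So $q_0\wedge m=\bigcup_n K_n$ and $q_0\wedge\#=\bigcup_nK'_n$ for closed sets $K_n,K'_n$. Choose $z_n\in p$ tending to $0$ and $z'_n\in p'$ tending to $1$. Add as further jumps of length $1$ the pairs in $K_n\times\{z_n\}$, $K'_n\times\{z'_n\}$, and $Y\times\{0,1\}$, with their reverses. The set of jumps remains closed, and $\chi$ is true by Lemma \ref{lem:jumps}.

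Suppose $\chi$ is true in a model on a finite frame of the logic. We may take the frame to be point-generated, so Lemma \ref{lem:spell} applies. Then $q_0$ contains arbitrarily long chains whose points alternately satisfy $m$ and $\#$. Hence some cluster in the downset $q_0$ has a point of each kind. Interpreting $s$ as this cluster refutes \eqref{eq:baire}, a contradiction.
\end{proof}

\section{The upper bound for compact spaces}\label{sec:upper}

Fix an $\Lang$-formula $\vf$, and let $\Gamma$ be the set of its subformulas. By scaling, we assume that its radii belong to $\{1,\dots,N\}$, where $N\geq 1$.

We show that $\vf$ has a compact model iff there is a certain set of words, which we call a certificate. Types and certificates are defined in Subsections \ref{sub:types} and \ref{sub:cert}. In Subsection \ref{sub:nec}, we extract a certificate from a model. For the converse, we build a topological space in Subsection \ref{sub:space} and its metric in Subsection \ref{sub:metric}. The last subsection decides whether a certificate exists.

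\subsection{Types}\label{sub:types}

We begin with a finite relational description of distances, in the spirit of \cite{WZ}. Consider the chain of \emph{values}
\[
0<0^+<1^-<1<1^+<\dots<N^-<N<N^+<\infty.
\]
To add two values, add their integer parts. The sum has the superscript $-$ if one of the summands does; failing that, it has $+$ if one of them does. The sum is $\infty$ if a summand is $\infty$ or the integer part exceeds $N$. This operation is commutative, associative, and monotone.

The values $k^-$ and $k$, for $1\le k\le N$, are called \emph{bounds}. A distance is \emph{within} $k^-$ if it is less than $k$, and \emph{within} $k$ if it is at most $k$. For a bound $\sigma$, we write $\Di_\sigma$ for the corresponding modality $\Di_{<k}$ or $\Di_{\le k}$.

For a map $a$ from $\Gamma$ to values, write $\psi\in a$ if $a(\psi)=0$. Call $a$ a \emph{type} if $\in$ respects the Boolean connectives and, for formulas in $\Gamma$,
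\[
\Di\psi\in a\text{ iff }a(\psi)\le0^+,\qquad \Di_\sigma\psi\in a\text{ iff }a(\psi)\le\sigma.
\]
A set $W$ of types is \emph{admissible} if $\vf$ belongs to some member of $W$ and, for $\exists\psi\in\Gamma$ and $a\in W$, we have $\exists\psi\in a$ iff $\psi$ belongs to some member of $W$. For types $a,b$ and a value $\sigma$, define
\begin{align*}
a\preceq b&\quad\text{iff}\quad\text{for all $\psi,k$:\ \ } a(\psi)\le k^-\Rightarrow b(\psi)\le k^-,\ \text{ and }\ b(\psi)\le k^+\Rightarrow a(\psi)\le k^+;\\
a\,S_\sigma\, b&\quad\text{iff}\quad\text{for all $\psi$:\ \ } a(\psi)\le b(\psi)+\sigma\ \text{ and }\ b(\psi)\le a(\psi)+\sigma.
\end{align*}
Then $\preceq$ is a preorder, and $\Di\psi\in b$ implies $\Di\psi\in a$ when $a\preceq b$. The relations $S_\sigma$ are reflexive and symmetric, they increase with $\sigma$, and $S_\sigma\circ S_\rho\subseteq S_{\sigma+\rho}$.

\begin{lemma}\label{lem:open}
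If $a\,S_{k^-}\,b$ and $b\preceq b'$, then $a\,S_{k^-}\,b'$.
\end{lemma}
\begin{proof}
The value $a(\psi)+k^-$ is $\infty$ or has the form $j^-$. As it bounds $b(\psi)$, it bounds $b'(\psi)$. The other inequality is trivial if $b'(\psi)=\infty$. If $b'(\psi)$ has integer part $l$, then $b(\psi)\le l^+$, and so $a(\psi)\le l^++k^-=b'(\psi)+k^-$.
\end{proof}

Let $f$ map a topological space $X$ to a set of types. Call $x\in X$ \emph{fulfilled} if, for each $\Di\psi\in f(x)$, it lies in the closure of $\{y\mid\psi\in f(y)\}$. A \emph{realization} of $W$ in a metric space $(X,d)$ is a continuous surjection $f:X\to(W,\preceq)$ such that all points are fulfilled and, for all bounds $\sigma$:
\begin{enumerate}[(R1)]
\item if $d(x,y)$ is within $\sigma$, then $f(x)\,S_\sigma\,f(y)$;
\item if $\Di_\sigma\psi\in f(x)$, then $\psi\in f(y)$ for some $y$ with $d(x,y)$ within $\sigma$.
\end{enumerate}

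\begin{lemma}\label{lem:truth}
$\vf$ is satisfiable in $(X,d)$ iff some admissible set has a realization in $(X,d)$.
\end{lemma}
\begin{proof}
Given a model, define the type $f(x)$ as follows: $f(x)(\psi)\le k^-$ iff $\dist(x,\psi)<k$; $f(x)(\psi)\le k$ iff $d(x,y)\le k$ for some $y\in\psi$; and $f(x)(\psi)\le k^+$ iff $\dist(x,\psi)\le k$. The map $f$ is continuous because distance to a set is continuous. Condition (R1) is the triangle inequality. The remaining requirements, with $W=f[X]$, are immediate.

Given a realization, make $p$ true at $x$ iff $p\in f(x)$. By induction, each $\psi\in\Gamma$ is true at $x$ iff $\psi\in f(x)$. Indeed, if $\Di\psi$ is true at $x$, then by continuity $\psi\in f(y)$ for some $y$ with $f(x)\preceq f(y)$, so $f(x)(\psi)\le0^+$. If $\Di_\sigma\psi$ is true at $x$, then $f(x)(\psi)\le\sigma$ by (R1). The converses hold by fulfilment and (R2). The case of $\exists$ follows from admissibility and surjectivity.
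\end{proof}

\subsection{Certificates}\label{sub:cert}

Fix an admissible $W$. Section \ref{sec:lower} suggests recording which words of types are spelled in a model. In view of \eqref{eq:baire}, we record more. A \emph{letter} is a pair $(A,t)$ with $t\in A\subseteq W$. It describes a closed set in which all types from $A$ are dense, and in which $t$ cannot be neglected in the sense of category. We identify a type $a$ with the letter $(\{a\},a)$. From now on, words and subwords are non-empty.

A word $(A_1,t_1)\dots(A_n,t_n)$ is \emph{monotone} if $a\preceq b$ whenever $a\in A_i$, $b\in A_j$, and $i\le j$. For $1\le k\le N$, write $(A,t)\to_k(B,s)$ if there is a surjection $g:A\to B$ with $g(t)=s$ and $a\,S_k\,g(a)$ for all $a\in A$. Extend $\to_k$ letter by letter to words of equal length.

\begin{definition}
A \emph{certificate} for $W$ is a subword-closed set $L$ of monotone words such that $W\subseteq L$ and, for each $w\in L$ with last letter $(A,t)$:
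\begin{enumerate}[(C1)]
\item $wa\in L$ for all $a\in A$;
\item if $\Di_\sigma\psi\in t$ and $\sigma\in\{k^-,k\}$, then $w\to_kw'$ for some $w'\in L$ whose last letter $(B,s)$ satisfies $\psi\in s$ and $t\,S_\sigma\,s$;
\item there are a set $T\subseteq\ups t$ and a letter $\beta=(T\cap\ds t,\,s)$ such that, for each $\Di\psi\in t$, some member of $T$ contains $\psi$, and $w\beta b\in L$ for all $b\in T$.
\end{enumerate}
It is \emph{connected} if the undirected graph on $W$ with an edge between $a$ and $b$ for each $ab\in L$ is connected.
\end{definition}

\subsection{From a compact space to a certificate}\label{sub:nec}

Let $f$ be a realization of $W$ in a compact metric space $X$, and put $X_a=f^{-1}(a)$. For a non-empty $A\subseteq W$, call a set \emph{$A$-small} if it is covered by countably many closed sets, each of which misses $X_a$ for some $a\in A$. These sets form a $\sigma$-ideal. For a letter $\alpha=(A,t)$ and a closed $K$, put
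\[
\partial_\alpha K=\{x\mid U\cap K\cap X_t\text{ is not $A$-small for any neighbourhood $U$ of $x$}\}.
\]
Kernels of this kind are familiar from Hurewicz-type theorems; see \cite[Section 21]{Kechris}.

Clearly, $\partial_\alpha K$ is a closed subset of $K$ that depends only on $K\cap X_t$. The operation $\partial_\alpha$ preserves finite unions, and so is monotone. For a type $a$, the set $\partial_aK$ is the closure of $K\cap X_a$.

\begin{lemma}\label{lem:kernel}
The set $(K\cap X_t)\setminus\partial_\alpha K$ is $A$-small. Moreover, $\partial_\alpha\partial_\alpha K=\partial_\alpha K$, and $X_a\cap\partial_\alpha K$ is dense in $\partial_\alpha K$ for each $a\in A$.
\end{lemma}
\begin{proof}
The first claim holds because $X$ has a countable base, and it implies the second. Let $U$ be a closed neighbourhood of $x$ such that $U\cap\partial_\alpha K$ misses $X_a$. By the first claim, $U\cap K\cap X_t$ is $A$-small. So $x\notin\partial_\alpha K$.
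\end{proof}

The next lemma is the strengthening of \eqref{eq:com} that we need.

\begin{lemma}\label{lem:transfer}
Let $\alpha=(A,t)$, let $K,K'$ be closed, and let $D\subseteq W$. Suppose that $K\cap X_t\subseteq\Di_{\le k}(K'\cap f^{-1}[D])$. Then
\[
\partial_\alpha K\subseteq\bigcup\{\Di_{\le k}\partial_\beta K'\mid \alpha\to_k\beta=(B,s),\ s\in D\}.
\]
\end{lemma}
\begin{proof}
The union $G$ on the right is closed by \eqref{eq:closed}. So it suffices to show that $(K\cap X_t)\setminus G$ is $A$-small. For $s\in D$ with $t\,S_k\,s$, put
\[
\mathcal B_s=\{B\mid\alpha\to_k(B,s)\},\qquad Y_s=(K'\cap X_s)\setminus\bigcup_{B\in\mathcal B_s}\partial_{(B,s)}K'.
\]
By the hypothesis and (R1), the sets $\Di_{\le k}Y_s$ cover $(K\cap X_t)\setminus G$. We show that each of them is $A$-small.

By Lemma \ref{lem:kernel}, $Y_s$ is $B$-small for every $B\in\mathcal B_s$. Take the common refinement of these finitely many covers, and discard the members that miss $Y_s$. We get a cover of $Y_s$ by countably many closed sets $F$ such that $s\in f[F]$ and $f[F]$ includes no member of $\mathcal B_s$.

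Suppose that, for one such $F$, the set $\Di_{\le k}F$ meets every $X_a$ with $a\in A$. By (R1), we can choose $g(a)\in f[F]$ with $a\,S_k\,g(a)$ for each $a\in A$, and we can take $g(t)=s$. Then $g[A]\in\mathcal B_s$ and $g[A]\subseteq f[F]$, a contradiction. So each of the closed sets $\Di_{\le k}F$ misses some $X_a$ with $a\in A$. They cover $\Di_{\le k}Y_s$.
\end{proof}

For $w=\alpha_1\dots\alpha_n$, write $\partial_w$ for $\partial_{\alpha_1}\cdots\partial_{\alpha_n}$.

\begin{proposition}\label{prop:nec}
$L=\{w\mid\partial_wX\ne\emp\}$ is a certificate. If $X$ is connected, then so is $L$.
\end{proposition}
\begin{proof}
Since $f$ is onto, $W\subseteq L$. Since the $\partial_\alpha$ are monotone and $\partial_\alpha K\subseteq K$, the set $L$ is subword-closed. Let $\alpha_1\dots\alpha_n\in L$, where $\alpha_i=(A_i,t_i)$, and put $K_i=\partial_{\alpha_i}\cdots\partial_{\alpha_n}X$. Let $i\le j$, $a\in A_i$, and $b\in A_j$. By Lemma \ref{lem:kernel}, $K_i$ meets $X_a$, and $K_i\subseteq K_j\subseteq\Di X_b$. By continuity, $a\preceq b$. So the word is monotone.

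Now let $w\in L$ have the last letter $\alpha=(A,t)$.

\smallskip\noindent{\bf (C1)} For $a\in A$, Lemma \ref{lem:kernel} gives $\partial_\alpha X\subseteq\partial_aX$. So $\partial_\alpha X=\partial_\alpha\partial_\alpha X\subseteq\partial_\alpha\partial_aX$, and $\partial_wX\subseteq\partial_{wa}X$.

\smallskip\noindent{\bf (C2)} Let $D=\{s\mid\psi\in s,\ t\,S_\sigma\,s\}$. We claim that, for each suffix $v$ of $w$, the set $\partial_vX$ is covered by the sets $\Di_{\le k}\partial_{v'}X$, where $v\to_kv'$ and the last letter $(B,s)$ of $v'$ has $s\in D$. For $v=\alpha$, this is Lemma \ref{lem:transfer} with $K=K'=X$; its hypothesis holds by (R1) and (R2). To pass from $v$ to $\gamma v$, distribute $\partial_\gamma$ over the finite union. Then apply Lemma \ref{lem:transfer} to each $K'=\partial_{v'}X$, with $K=\Di_{\le k}K'$ and with $W$ in place of $D$. This proves the claim. As $\partial_wX\ne\emp$, one of the sets $\partial_{w'}X$ is non-empty.

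\smallskip\noindent{\bf (C3)} Call $(T,\beta)$ \emph{good} if it meets the requirements of (C3) that do not mention $L$. Put $K_T=\bigcap_{b\in T}\Di X_b$. Let $H$ be the union of the sets $\partial_\beta K_T$ over all good pairs; it is closed. We show that $X_t\subseteq H$.

Let $U\subseteq f^{-1}[\ups t]$ be an open neighbourhood of a point of $X_t$, and let $Z$ be the closed set $f^{-1}[\ds t]$. Among the open sets $V\subseteq U$ that meet $Z$, choose one with $T=f[V]$ minimal. Put $B=T\cap\ds t$. Every open subset of $V$ that meets $Z$ has image $T$. Hence $V\cap Z\subseteq K_T$, and the points of each type $b\in B$ are dense in $V\cap Z$. It follows that $B$-small subsets of $V\cap Z$ are meagre in it.

The space $V\cap Z$ is non-empty and locally compact, and its points have types in $B$. By the Baire category theorem, $V\cap Z\cap X_s$ is not $B$-small for some $s\in B$. Put $\beta=(B,s)$. By Lemma \ref{lem:kernel}, $V$ meets $\partial_\beta K_T$. The pair $(T,\beta)$ is good, because the type of a point of $V\cap Z$ contains each $\Di\psi\in t$, and this point is fulfilled. So $U$ meets $H$. This proves $X_t\subseteq H$.

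Therefore $\partial_wX=\partial_wH$, and $\partial_w\partial_\beta K_T\neq\emp$ for some good pair. For $b\in T$ we have $K_T\subseteq\partial_bX$, so $w\beta b\in L$.

\smallskip
Finally, let $X$ be connected, and split $W$ into two non-empty parts. The preimage of one part meets the closure of the preimage of the other. So $X_a\cap\Di X_b\ne\emp$, that is $ab\in L$, for some $a,b$ in different parts.
\end{proof}

\subsection{Constructing a compact space from a certificate}\label{sub:space}

Let $L$ be a certificate for $W$. A \emph{labelled space} is a compact metrizable space with a map to $W$. We always denote this map by $f$, and subspaces inherit it.

A labelled space $K$ has \emph{shape} $(A_1,t_1)\dots(A_n,t_n)$ if there are closed sets $\emp=K_0\subseteq K_1\subseteq\dots\subseteq K_n=K$ with the following property: all points of the \emph{layer} $K_i\setminus K_{i-1}$ have labels in $A_i$, and all but countably many of them have the label $t_i$. Layers may be empty. Note that the prefix of length $i$ is a shape of $K_i$.

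For $a\in W$, an \emph{$a$-piece} is a labelled space that is a finite union of closed subspaces, each having a shape in $L$ with first letter $a$. Words in $L$ are monotone. So all labels in an $a$-piece belong to $\ups a$. Also, $f$ is continuous on each of the closed subspaces, and hence on the piece.

We will use that gluing two compact metrizable spaces along a common closed subspace gives a compact metrizable space containing both.

\begin{lemma}\label{lem:fulfil}
Every $a$-piece is a subspace of an $a$-piece in which all points are fulfilled.
\end{lemma}
\begin{proof}
Let $K$ have a shape $w\in L$ with first letter $a$ and last letter $(A,t)$. We claim that $K$ is a subspace of an $a$-piece $K^*$ in which all new points, and all points labelled in the cluster $\ups t\cap\ds t$, are fulfilled. We use induction on the size of $\ups t$.

Take $T$ and $\beta=(B,s)$ from (C3). Put $K'=K\times[0,1]$, and identify $K$ with $K\times\{0\}$. Choose pairwise disjoint countable dense subsets of $K\times(0,1]$, one for each $b\in B$, and label them accordingly. Label the remaining new points $s$. Then $K'$ has shape $w\beta\in L$.

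For each $b\in T\setminus B$, put $K^b=K'\times[0,1]$, identify $K'$ with $K'\times\{0\}$, and label all new points $b$. Then $K^b$ has shape $w\beta b\in L$. Since $\ups b\subsetneq\ups t$, the induction hypothesis gives $(K^b)^*$, in which all points outside $K'$ are fulfilled. Obtain $K^*$ by gluing all the $(K^b)^*$ to $K'$ along $K'$.

For each $b\in T$, the set $K'$ lies in the closure of the points labelled $b$. Types in the cluster of $t$ contain the same formulas $\Di\psi$. So the points of $K'$ with such labels are fulfilled, and these include all of $K'\setminus K$. The claim follows.

Given an $a$-piece, consider the finitely many closed sets $K_i$ that witness the shapes of its subspaces. Glue $K_i^*$ to the piece along $K_i$, for each of them. Then the points of each layer $K_i\setminus K_{i-1}$ are fulfilled, and so are all new points.
\end{proof}

A \emph{$k$-link} to an $a$-piece $P$ is a continuous map $\lambda:R\to P$, where $R$ is a $b$-piece, $a\,S_k\,b$, and $f(\lambda y)\,S_k\,f(y)$ for all $y\in R$.

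\begin{lemma}\label{lem:links}
Every $a$-piece $P$ has a finite family of links with the following property. If $x\in P$, $\Di_\sigma\psi\in f(x)$, and $\sigma\in\{k^-,k\}$, then there are a $k$-link $\lambda$ in the family and $y\in\lambda^{-1}(x)$ with $\psi\in f(y)$ and $f(x)\,S_\sigma\,f(y)$.
\end{lemma}
\begin{proof}
There are finitely many layers, labels, and formulas. So consider a closed $K\subseteq P$ of shape $w\in L$, with first letter $a$ and last letter $(A,t)$. Let $c\in A$ and $\Di_\sigma\psi\in c$. It suffices to find one link that serves all points labelled $c$ in the last layer of $K$.

Suppose $c=t$. Take $w'$ from (C2), and let $g_1,\dots,g_n$ be maps witnessing $w\to_kw'$. Let $R$ be a copy of $K$ in which the labels of the $i$-th layer are changed by $g_i$. Then $R$ has shape $w'$. The first letter of $w'$ is the type $b=g_1(a)$, and $a\,S_k\,b$. The identity map from $R$ to $K$ is the required link.

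Suppose $c\ne t$. The points in question form a finite or infinite sequence $x_1,x_2,\dots$. Consider the compact space
\[
K^+=(K\times\{0\})\cup\{(x_j,1/j)\mid j=1,2,\dots\},
\]
labelled through its projection to $K$. It has shape $wc$, which is in $L$ by (C1). Apply the first case to $K^+$, and compose the resulting link with the projection.
\end{proof}

\begin{proposition}\label{prop:space}
There are a compact metrizable space $X$, a continuous surjection $f:X\to W$ under which all points are fulfilled, and closed symmetric relations $J_1,\dots,J_N$ on $X$ such that:
\begin{enumerate}[(a)]
\item if $(x,y)\in J_k$, then $f(x)\,S_k\,f(y)$;
\item if $\Di_\sigma\psi\in f(x)$ and $\sigma\in\{k^-,k\}$, then $\psi\in f(y)$ and $f(x)\,S_\sigma\,f(y)$ for some $y$ with $(x,y)\in J_k$.
\end{enumerate}
If $L$ is connected, then so is $X$.
\end{proposition}
\begin{proof}
For all $a,b\in W$ with $ab\in L$, take a point $x_{ab}$ labelled $b$. It is an $a$-piece of shape $ab$, with empty first layer. By (C1), $x_{aa}$ exists for every $a\in W$.

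Extend these pieces by Lemma \ref{lem:fulfil}. Take links to the extended pieces by Lemma \ref{lem:links}, with new, disjoint domains. Extend these domains by Lemma \ref{lem:fulfil}, take links to them, and so on. We obtain a countable family of disjoint pieces in which all points are fulfilled. Each is regarded as an $a$-piece for one designated $a$, and each takes part in finitely many links.

Let $Z_a$ be the one-point compactification of the sum of the spaces $P\times(0,1]$, over the $a$-pieces $P$ of the family. Give $(x,r)$ the label of $x$, and give the added point $o_a$ the label $a$. The space $Z_a$ is compact and metrizable. It is connected, since $(x,r)\to o_a$ as $r\to0$. The labelling is continuous at $o_a$ because all labels lie in $\ups a$. The points $(x,r)$ are fulfilled. So is $o_a$, being a limit of the points $(x_{aa},r)$.

On the sum of the $Z_a$, let $J_k$ consist of the following pairs and their reverses: $((\lambda y,r),(y,r))$ for the chosen $k$-links $\lambda$, and $(o_a,o_b)$ for $a\,S_k\,b$. Then (a) holds. Condition (b) holds at the points $(x,r)$ by Lemma \ref{lem:links}, and at $o_a$ by (C2) for the word $a$.

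To see that $J_k$ is closed, take a sequence of pairs $((\lambda y,r),(y,r))$. We may assume that they lie in one product $Z_a\times Z_b$; then $a\,S_k\,b$. If infinitely many terms come from a single link and have $r$ bounded away from $0$, they lie in a compact subset of $J_k$. Otherwise, since each piece takes part in finitely many links, both coordinates eventually leave each set $P\times[r_0,1]$ with $r_0>0$. Then the sequence converges to $(o_a,o_b)\in J_k$.

Finally, obtain $X$ by identifying $(x_{ab},1)$ with $o_b$, for each $x_{ab}$. Only finitely many points are involved, and identified points have equal labels. So $X$ is compact and metrizable, and all the properties above pass to $X$ and the images of the $J_k$. The images of $Z_a$ and $Z_b$ meet whenever $ab\in L$, which gives the last claim.
\end{proof}

\subsection{Defining the metric}\label{sub:metric}

We would like to make the pairs in $J_k$ jumps of length $k$. The witnesses for open balls need shorter jumps, and the amounts by which we shorten them must be chosen so as to keep (R1).

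\begin{proposition}\label{prop:metric}
The space $X$ of Proposition \ref{prop:space} has a compatible metric $d$ for which $f$ is a realization of $W$.
\end{proposition}
\begin{proof}
Fix a compatible metric $e$. Regard each pair in $J_k$ as a jump of \emph{cost} $k$; a pair that lies in several $J_k$ gives several jumps. The cost of a route is the sum of the costs of its jumps. The routes of cost at most $N$, taken with their endpoints, form a finite union of compact spaces $X^2\times J_{k_1}\times\dots\times J_{k_n}$. The gap is continuous on them.

For $1\le m\le N$, put $O_m=\{(x,y)\mid f(x)\,S_{m^-}\,f(y)\}$. This set is open by Lemma \ref{lem:open}, symmetry, and the continuity of $f$. Call a jump of cost $k$ \emph{loose} if it lies in $O_k$. From $S_\sigma\circ S_\rho\subseteq S_{\sigma+\rho}$ we get:
\begin{itemize}
\item[$(*)$] If a route from $x$ to $y$ has gap $0$ and cost $j\le N$, then $f(x)\,S_j\,f(y)$. If it also contains a loose jump, then $(x,y)\in O_j$.
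\end{itemize}

The routes of cost less than $m$ whose pair of endpoints is outside $O_m$ form a compact set. By $(*)$, the gap is positive on this set. Scale $e$ so that the gap is at least $N+1$ there, for every $m\le N$.

Let $\pi$ be a loose jump. The routes of cost $m$ that contain $\pi$ or its reverse, and whose pair of endpoints is outside $O_m$, also form a compact set on which the gap is positive. Choose $\eps(\pi)$ with $0<\eps(\pi)\le\frac1{2(N+1)}$ so that the gap is at least $(N+1)\eps(\pi)$ there, for every $m\le N$. Make the same choice for the reverse of $\pi$. For all other jumps, put $\eps(\pi)=0$.

Give a jump $\pi$ of cost $k$ the length $k-\eps(\pi)$, and let $d$ be the metric of Subsection \ref{sub:jumps}. Then (R2) follows from Proposition \ref{prop:space}(b).

For (R1), it suffices to show that if $d(x,y)\le m$ and $(x,y)\notin O_m$, then $d(x,y)=m$ and $f(x)\,S_m\,f(y)$. Consider any route from $x$ to $y$ of length less than $m+\frac12$, and let $\gamma$ be its gap. A route of cost at least $m+1$ has length at least $(m+1)(1-\frac1{2(N+1)})\ge m+\frac12$. So our route has cost at most $m$. Since $\gamma<N+1$, its cost is exactly $m$. It has at most $N$ jumps, and each of them satisfies $\eps(\pi)\le\gamma/(N+1)$. Hence its length is at least
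\[
m+\gamma-\frac{N\gamma}{N+1}=m+\frac{\gamma}{N+1}.
\]
It follows that $d(x,y)=m$, and that there are routes of cost $m$ from $x$ to $y$ with arbitrarily small gap. By compactness, there is one with gap $0$. Now $f(x)\,S_m\,f(y)$ by $(*)$.
\end{proof}

\subsection{The algorithm}

By Lemma \ref{lem:truth} and Propositions \ref{prop:nec}, \ref{prop:space}, and \ref{prop:metric}, $\vf$ is satisfiable in a compact metric space iff some admissible set has a certificate. Likewise, it is satisfiable in a compact connected metric space iff some admissible set has a connected certificate.

\begin{proposition}\label{prop:alg}
Each of these two conditions on $\vf$ is decidable in $\HA$.
\end{proposition}
\begin{proof}
The admissible sets and their alphabets of letters can be listed in elementary time. Fix $W$. Let $L_0$ be the set of monotone words. Let $L_{i+1}$ consist of the words in $L_i$ all of whose subwords satisfy (C1)--(C3) with $L_i$ in place of $L$. Each $L_i$ is subword-closed and, by induction, includes every certificate. If $L_{i+1}=L_i$, then $L_i$ meets all requirements for a certificate, except possibly $W\subseteq L_i$. In that case, a certificate exists iff $W\subseteq L_i$, and a connected one exists iff, in addition, $L_i$ is connected.

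The language $L_0$ is regular. The words satisfying (C1)--(C3) for $L_i$ form a Boolean combination of conditions on the last letter, right quotients of $L_i$ by words of length at most two, and preimages under the letterwise relations $\to_k$ of the words of $L_i$ with a given last letter. To get $L_{i+1}$, remove from $L_i$ all words with a subword outside this set. So the $L_i$ are regular, and an automaton for $L_{i+1}$ is computed from $W$ and an automaton for $L_i$ in elementary time.

Hence there are a fixed elementary function $g$, as in Fact \ref{fact:length}, and a number $n\ge2$, elementary in $|\vf|$ and bounding the number of letters, with the following properties. Computing and comparing $L_0,\dots,L_{i+1}$ takes time less than $g^i(n)$. If $L_i\ne L_{i+1}$, there is $w_i\in L_i\setminus L_{i+1}$ with $|w_i|<g^i(n)$.

The sequence $w_0,w_1,\dots$ is bad. Indeed, for $i<j$ we have $w_j\in L_{i+1}$, this set is subword-closed, and $w_i\notin L_{i+1}$. So the computation stops. By Fact \ref{fact:length}, it takes time at most $F_{h,\omega^{n-1}}((n-1)n)\le F_{h,\omega^\omega}(n^2)$, where $h(x)=x\,g(x)$. Repeating it for all $W$ stays within $\HA$.
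\end{proof}

Together with Theorem \ref{thm:lower} for $Z=[0,1]$, this gives our main result.

\begin{theorem}\label{thm:main}
The logic of all compact metric spaces and the logic of all compact connected metric spaces are decidable and $\HA$-complete. This holds in the language with closure, the universal modality, and one closed-ball modality, and also in its extension by open- and closed-ball modalities of all positive rational radii.
\end{theorem}

\section{Concluding remarks}

The two halves of the completeness theorem for topological connectedness in \cite{HS} thus behave differently when the open ball is replaced by the closed one. For connected spaces, it is enough to change an axiom. For compact connected spaces, finite frames no longer suffice, and decidability survives only with hyper-Ackermannian complexity. Our reduction relies on \eqref{eq:com}, and gives no lower bound for languages that have only open balls.

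Two questions remain. First, we have not given explicit axioms for the two logics of Theorem \ref{thm:main}. Are they finitely axiomatizable in $\Lc$? Any axiomatization has to prove both \eqref{eq:com} and \eqref{eq:baire}. Second, Theorem \ref{thm:lower} applies to the class of all compatible metrics on a fixed space such as $[0,1]$, while the upper bound uses the freedom to choose the topology. We do not know whether the $\Lc$-logic of all metric spaces homeomorphic to $[0,1]$ is decidable.

\end{document}
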